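# Universal link weights for the out-in degree Laplacian over strongly connected digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The out-in degree Laplacian of a digraph has zero row and column sums even when the digraph is unbalanced. Protocols built on it assume that its nonzero eigenvalues have positive real parts, which fails on the directed 5-cycle with equal weights. We show that link weights fixed before the topology is known can enforce this property. There is one infinite sequence of weights such that the property holds on every strongly connected digraph whose links carry distinct terms of the sequence, in any arrangement. For strongly convex costs of a scalar variable with known curvature bounds, such a sequence gives exponential convergence of the continuous-time and discrete-time protocols on every fixed strongly connected digraph, with network-independent gains and step size. The weights are necessarily extreme: the least ratio of largest to smallest element in a universal set of $m$ weights is $\exp(\exp\Theta(m))$. If agents have distinct integer labels and each simulates two nodes, weights that are exponentially small in a polynomial of the largest label suffice.

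**Key Words:** Multiagent systems; Strongly connected digraph; Out-in degree Laplacian; Distributed optimization; Network-independent gains

## 1 Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging data with neighbors. Ideally, the coefficients of the protocol can also be chosen locally. On undirected graphs, a constant network-independent step size is enough for exact convergence [2]. Proportional-integral protocols extend to weight-balanced digraphs, with gains that depend on the graph [3].

The constant-gain methods we know for general digraphs rely on global information or on a nonlinear correction. Push-sum [4] divides two consensus variables. The method of [5] uses agent labels to estimate a Perron vector and then divides by it. Surplus consensus [6] is linear, but its gain must lie below a bound computed from the whole network, a restriction still present in recent work [7]. The step-size bound for push-pull [8] also depends on the mixing matrices. For second-order consensus, fixed gains are known to lose stability on growing directed rings [9].

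Wang, Wang, Wang and Wang [1] proposed to replace the balanced Laplacian of [3] by the product $L_1L_2$ of the out-degree and in-degree Laplacians. Their Assumption 4 requires that zero be a simple eigenvalue of $L_1L_2$ and that all other eigenvalues have positive real parts. Is this a restriction on the topology, or only on the weights? If only on the weights, must one know the network in order to choose them? We have not found these questions in the literature. Our contributions are as follows.

1) We construct one sequence of weights for which that assumption holds on every strongly connected digraph, provided that different links receive different terms. With distinctly labelled agents, this gives exact average consensus by a linear time-invariant protocol with one state per agent and no global parameter.

2) For costs of a scalar variable with known curvature bounds, we prove that the protocols of [1] with such weights converge exponentially on every fixed strongly connected digraph. The allowed gains and step sizes do not depend on the network or its size, in contrast to [6, 8].

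3) We prove that doubly exponential spread of the weights is necessary for the property in 1). We also show that it can be avoided when each agent simulates two nodes.

Our guaranteed rates are fixed powers of the smallest weight, so they are very slow. The advance is the removal of network-dependent tuning.

Stabilization by widely separated gains goes back to Fisher and Fuller [10] and to sequential loop closing [11]. The theorem of [10] needs an ordering with nonzero nested principal minors, and its gains depend on the matrix. Here every ordering works and one sequence serves all graphs. Products of M-matrices are not stable in general [12], and our proof uses the fact that both factors come from the same adjacency matrix. We also borrow the slow-fast reduction of singular perturbation theory [13] and the $\ell^1$ Lyapunov function of diagonally dominant systems [14]. First-order perturbation of a multiple eigenvalue is the main tool of [6] as well.

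Section 2 states the problem and the weight rules, and Section 3 proves the matrix result. Sections 4 and 5 treat continuous and discrete time. Section 6 gives the lower bound and examples, and Section 7 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is a coordinate vector. $|\cdot|$ is the $\ell^1$ norm or its induced matrix norm. For a function on $[0,t_1]$, $\|z\|=\int_0^{t_1}|z(t)|\,dt$. $M^\dagger$ is the Moore–Penrose inverse, and $M[U]$ is the principal submatrix indexed by $U$.

## 2 Problem Formulation

Consider a weighted digraph on $n$ nodes without loops, where $a_{ij}>0$ if there is a link $j\to i$ and $a_{ij}=0$ otherwise. Put $A=[a_{ij}]$, $d_i^{out}=\sum_j a_{ji}$, $d_i^{in}=\sum_j a_{ij}$, and
$$L_1=\mathrm{diag}(d_i^{out})-A,\qquad L_2=\mathrm{diag}(d_i^{in})-A.$$
The out-in degree Laplacian is
$$M=L_1L_2=\sum_{l\to j\to i}a_{ij}a_{jl}(\mathbf e_j-\mathbf e_i)(\mathbf e_j-\mathbf e_l)^\top. \tag{1}$$
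It satisfies $M\mathbf 1=0$ and $\mathbf 1^\top M=0$.

Agent $i$ has a differentiable cost $f_i:\mathbb R\to\mathbb R$, and the agents seek the minimizer $x^*$ of $\sum_i f_i$. With $\phi(x)=(f_i'(x_i))_i$, the protocols of [1] are
$$\dot x=-\beta Mx-\alpha\phi(x)-w,\qquad \dot w=\alpha\beta Mx, \tag{2}$$
$$x_{t+1}=x_t-h\big(Mx_t+\phi(x_t)+w_t\big),\qquad w_{t+1}=w_t+hMx_{t+1}. \tag{3}$$

**Assumption 1** *For a known integer $\Lambda\ge2$, all difference quotients of each $f_i'$ lie in $[1/\Lambda,\Lambda]$.*

**Assumption 2** *The communication digraph is fixed and strongly connected, and has at least two agents.*

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[1/\Lambda,\Lambda]$. For any $x,x'$ we have $\phi(x)-\phi(x')=H(x-x')$ with some $H\in\mathcal D$. The same holds for $\psi=\phi^{-1}$.

**Definition 1** *$M$ is stable if zero is a simple eigenvalue and all other eigenvalues have positive real parts. A set of positive numbers is universal if $M$ is stable whenever the links of a strongly connected digraph carry distinct weights from the set.*

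Let $C$ be the absolute constant of Lemma 4 below, and put $\nu=10C$. We study two rules.

**Rule A.** The links have distinct positive integer ranks. The link of rank $k$ has weight
$$\omega_k=\Lambda^{-\nu^k}.$$

**Rule B.** The agents have distinct positive integer ranks, each at least the agent's number of in-neighbors and its number of out-neighbors. Agent $i$ simulates two nodes $i^-$ and $i^+$, both with cost $f_i$. Each link $j\to i$ becomes a link $j^+\to i^-$ of weight 1. If $i$ has rank $k$, an inner link $i^-\to i^+$ is added with weight
$$\gamma_k=(k\Lambda)^{-\nu k^3}.$$
Under this rule, $M$, (2) and (3) refer to the doubled digraph, which is again strongly connected.

**Remark 1** Distinct positive integer labels $\ell_i$ supply the ranks locally. In Rule A, give the link $j\to i$ the rank $(\ell_i+\ell_j)^2+\ell_i$. In Rule B, give agent $i$ the rank $(\ell_i+\Delta_i)^2+\ell_i$, where $\Delta_i$ is the larger of its two neighbor counts. If the largest label is $\bar\ell$, all weights in Rule B are then at least $\exp(-O(\bar\ell^{\,6}\log(\bar\ell\Lambda)))$. No agent needs to know $\bar\ell$.

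**Remark 2** The Lyapunov functions of [1] need $M+M^\top$ to be positive semidefinite. No weights achieve this on a directed cycle of length at least 5. Indeed, choose $x$ whose increments $x_j-x_{j-1}$ are $1,1,0,-2,0,\dots,0$. Then (1) gives $x^\top Mx<0$. We therefore prove convergence by a different method.

We add links one at a time, so we need digraphs that are not strongly connected. A strong component is a *source* if links leave it and none enters, a *sink* if links enter it and none leaves, and *isolated* if none enters or leaves. Components of these three kinds are *extremal*. The *forward walk* moves from $j$ to $i$ with probability $a_{ij}/d_j^{out}$. The *backward walk* moves from $i$ to $j$ with probability $a_{ij}/d_i^{in}$. A walk stops if it has no link to follow.

**Lemma 1** *For every weighted digraph there are matrices $X,Y$ with entries in $[0,1]$, whose columns are indexed by the extremal components and form bases of $\ker M$ and $\ker M^\top$, respectively, with the following properties.*

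*(i) If $U$ is a source or isolated, then $L_2X_U=0$, and $X_U(i)$ is the probability that the backward walk from $i$ reaches $U$. If $T$ is a sink, then $X_T$ and $L_2X_T$ are positive on $T$ and zero elsewhere, and $\max_i X_T(i)=1$.*

*(ii) If $U$ is a sink or isolated, then $L_1^\top Y_U=0$, and $Y_U(i)$ is the probability that the forward walk from $i$ reaches $U$. If $S$ is a source, then $Y_S$ and $L_1^\top Y_S$ are positive on $S$ and zero elsewhere, and $\max_i Y_S(i)=1$.*

*(iii) For $H\in\mathcal D$, the matrix $G=Y^\top HX$ has diagonal entries at least $1/\Lambda$. Its only other possibly nonzero entries are $G_{TS}\ge0$, with $T$ a sink and $S$ a source. Thus $G^{-1}$ has the same pattern, with entries $1/G_{UU}$ and $-G_{TS}/(G_{TT}G_{SS})$.*

**Proof** We use the standard description of Laplacian kernels [15]. The absorption probabilities in (i) form a basis of $\ker L_2$. The space $\ker L_1$ has one basis vector for each sink or isolated component, positive there and zero elsewhere. The space $\ker L_2^\top$ has such a vector for each source or isolated component.

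For a sink $T$, the matrix $L_2[T]$ is an irreducible nonsingular M-matrix, so its inverse is positive. Apply this inverse to the vector of $\ker L_1$ supported on $T$, extend by zero, and normalize to obtain $X_T$. No link leaves $T$, so $L_2X_T$ is a positive multiple of that vector.

If $Mx=0$, then $L_2x\in\ker L_1$. Being orthogonal to $\ker L_2^\top$, the vector $L_2x$ vanishes on isolated components. Hence $x$ differs from a combination of the $X_T$ by an element of $\ker L_2$, and the columns of $X$ span $\ker M$. Reversing all links turns $(L_1,L_2,M)$ into $(L_2^\top,L_1^\top,M^\top)$, which gives $Y$.

On an extremal component $U$, all columns other than $X_U$ and $Y_U$ vanish. One of these two equals 1 throughout $U$, and the other is supported on $U$ with maximum 1. This proves (iii). The invertibility of $G$ gives linear independence. ■

## 3 Stability of the out-in degree Laplacian with universal weights

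The induction carries a bound on the length of trajectories of $\dot z=-M\psi(z)$ in the presence of an offset $o$, a lag $g$ and a disturbance.

**Definition 2** *A matrix $M$ has gain $K\ge1$ if the following holds. Let $\psi$ act coordinatewise with difference quotients in $[1/\Lambda,\Lambda]$. On any interval $[0,t_1]$, let $z,o$ be Lipschitz and $g$ bounded and measurable. Let $\eta_i\ge0$ satisfy*
$$\|g_i\|\le3\Lambda^2\|\dot z_i\|+\eta_i\quad\text{for all } i. \tag{4}$$
*Then, with $s=\psi(z)+o$,*
$$\|\dot z\|\le K\mathcal E,\qquad \mathcal E=|\eta|+|s(0)|+\|\dot o\|+\|\dot z+M(s+g)\|. \tag{5}$$

The zero matrix has gain 1. All terms in (5) are sums over coordinates, so padding $M$ with zero rows and columns preserves its gain. Padding also preserves $|M^\dagger|$.

Fix any weighted digraph and add a link $u\to v$ of weight $\epsilon$. With $d=\mathbf e_u-\mathbf e_v$, the factors become $L_1+\epsilon d\mathbf e_u^\top$ and $L_2-\epsilon\mathbf e_vd^\top$. Since $u\ne v$, their product is
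$$M_\epsilon=M+\epsilon N,\qquad N=d\,\mathbf e_u^\top L_2-L_1\mathbf e_v\,d^\top.$$
In the old digraph, let $T$ be the sink containing $u$ and $S$ the source containing $v$, when these exist. By Lemma 1,
$$B:=Y^\top NX=p\,(Y^\top d)\,\mathbf e_T^\top-q\,\mathbf e_S\,(d^\top X), \tag{6}$$
where $p=(L_2X_T)_u>0$ and $q=(L_1^\top Y_S)_v>0$. Here and below, a term or quantity that refers to a nonexistent $T$ or $S$ is zero. Define
$$b=B_{TT}=p(1-Y_T(v)),\qquad c=B_{SS}=q(1-X_S(u)),$$
$$r=-B_{ST}=pY_S(v)+qX_T(u).$$
These numbers are nonnegative, and $r>0$ exactly when both $T$ and $S$ exist. Also $B_{TS}=0$. Put $\rho=2$ if $bc>0$, put $\rho=0$ if $b=c=r=0$, and put $\rho=1$ otherwise.

Finally, set
$$Q=I-MM^\dagger,\qquad J=I+\epsilon M^\dagger N,\qquad B_\epsilon=Y^\top NJ^{-1}X.$$
The matrix $Q$ is the orthogonal projector onto the range of $Y$, and
$$M_\epsilon=MJ+\epsilon QN. \tag{7}$$

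**Lemma 2** *If $\epsilon>0$ and $J$ is invertible, then $\ker M_\epsilon=J^{-1}X\ker B_\epsilon$ and $\operatorname{rank}B_\epsilon\le\rho=\operatorname{rank}B$.*

**Proof** The two terms in (7) have orthogonal ranges, which gives the kernel formula. By Lemma 1, $\operatorname{rank}B_\epsilon$ is therefore the decrease in the number of extremal components caused by the new link.

Every extremal component other than $T$ and $S$ remains an extremal component. Suppose that $T$ exists and $b=0$. Then every node reachable from $v$ can reach $T$. In the new digraph, the nodes reachable from $u$ thus form an extremal component containing $T$. Symmetrically, if $S$ exists and $c=0$, there is a new extremal component containing $S$. In all cases the decrease is at most $\rho$.

Letting $\epsilon\to0$ gives $\operatorname{rank}B\le\rho$. The minor $bc$, or one of the entries $b,c,-r$, gives the reverse inequality. ■

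Let $\Sigma$ be an upper bound for $n$, $\Lambda$, $|L_1|$, $|L_2|$ and the reciprocals of the nonzero numbers among $b,c,r$. In the next two lemmas, $\lesssim$ and $O(\cdot)$ hide a factor $\Sigma^{C'}$ with an absolute exponent $C'$. The norms of $X,Y,G^{\pm1},N,B$ and of orthogonal projectors are all $\lesssim1$.

**Lemma 3** *Let $G(t)=Y^\top H(t)X$ with measurable $H(t)\in\mathcal D$. Every Lipschitz curve $\sigma$ in the range of $B$ satisfies*
$$\epsilon\|\sigma\|\lesssim|\sigma(0)|+\|\chi\|,\qquad \chi=\dot\sigma+\epsilon BG^{-1}\sigma.$$

**Proof** The case $\rho=0$ is trivial. Define
$$\kappa_1=\frac{b}{G_{TT}},\qquad \kappa_2=\frac{rG_{TS}}{G_{TT}G_{SS}},\qquad \kappa_3=\frac{c}{G_{SS}}.$$
By (6) and the supports in Lemma 1, $B_{S'T'}=0$ for every source-sink pair $(S',T')$ other than $(S,T)$. Hence $\operatorname{tr}(BG^{-1})=\kappa_1+\kappa_2+\kappa_3$.

If $\rho=1$, then $BG^{-1}$ acts on the range of $B$ as multiplication by this trace. The trace is $\gtrsim1$ when $b>0$ or $c>0$. Otherwise $r>0$ and $Y_T(v)=X_S(v)=1$, so $G_{TS}\ge1/\Lambda$ and the trace is again $\gtrsim1$. Now integrate
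$$\tfrac{d}{dt}|\sigma|\le-\epsilon(\kappa_1+\kappa_2+\kappa_3)|\sigma|+|\chi|.$$

If $\rho=2$, put $\zeta_1=\sigma_T/b$ and $\zeta_2=\sigma_S/r$. Since $B$ has rank two and its minor on $\{S,T\}$ is $bc$, we have $|\sigma|\lesssim|\zeta_1|+|\zeta_2|$. The rows of $B$ at sources other than $S$ vanish. Thus $\hat\sigma=G^{-1}\sigma$ vanishes at those sources, and
$$\hat\sigma_S=r\zeta_2/G_{SS},\qquad \hat\sigma_T=\kappa_1\zeta_1-\kappa_2\zeta_2,$$
$$(B\hat\sigma)_T=b\hat\sigma_T,\qquad (B\hat\sigma)_S=c\hat\sigma_S-r\hat\sigma_T.$$
It follows that
$$\dot\zeta=\epsilon\begin{bmatrix}-\kappa_1&\kappa_2\\ \kappa_1&-\kappa_2-\kappa_3\end{bmatrix}\zeta+O(|\chi|). \tag{8}$$
Therefore, almost everywhere,
$$\tfrac{d}{dt}(|\zeta_1|+|\zeta_2|)\le-\epsilon\kappa_3|\zeta_2|+O(|\chi|),$$
$$\tfrac{d}{dt}|\zeta_1|\le-\epsilon\kappa_1|\zeta_1|+\epsilon\kappa_2|\zeta_2|+O(|\chi|).$$
Here $\kappa_1,\kappa_3\gtrsim1$ and $0\le\kappa_2\lesssim1$. Integrating the first inequality bounds $\epsilon\|\zeta_2\|$, and the second then bounds $\epsilon\|\zeta_1\|$. ■

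**Lemma 4** *There is an absolute integer $C\ge1$ with the following property. Suppose that $M$ has gain $K$, that $\mu\ge\max\{1,|M^\dagger|\}$, and that $0<\epsilon\le1/(K\mu\Sigma^C)$. Then $M_\epsilon$ has gain $K\Sigma^C$, and $|M_\epsilon^\dagger|\le\Sigma^C/\epsilon$.*

**Proof** Put $\tau=\epsilon\mu$, so that $\epsilon\le\tau\le\Sigma^{-C}/K$. The finitely many hidden exponents below do not depend on $C$. We take $C$ large enough to absorb the terms multiplied by $\tau$.

*Step 1: linear algebra.* We have $J^{\pm1}=I+O(\tau)$ and $B_\epsilon=B+O(\tau)$. If $\rho>0$, then $B$ has a $\rho\times\rho$ minor of modulus $\gtrsim1$, and so does $B_\epsilon$. Lemma 2 now gives $|B_\epsilon^\dagger|\lesssim1$, and this also holds for $\rho=0$.

Let $P$ be the orthogonal projector onto the range of $B$. From $(I-P)B_\epsilon=(I-P)(B_\epsilon-B)B_\epsilon^\dagger B_\epsilon$ we get, after absorption,
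$$|(I-P)B_\epsilon\xi|\lesssim\tau|PB_\epsilon\xi|\quad\text{for all }\xi. \tag{9}$$

Suppose that $y=M_\epsilon x$. By (7), $Jx=X\xi+M^\dagger y$ for some $\xi$, and
$$B_\epsilon\xi=Y^\top y/\epsilon-Y^\top NJ^{-1}M^\dagger y=O(|y|/\epsilon).$$
Replacing $\xi$ by $B_\epsilon^\dagger B_\epsilon\xi$ changes $x$ by an element of $\ker M_\epsilon$ and makes $|x|\lesssim|y|/\epsilon$. Hence $|M_\epsilon^\dagger|\lesssim1/\epsilon$.

*Step 2: a new offset.* Take data as in Definition 2 for $M_\epsilon$, with the corresponding $\mathcal E$. Write
$$V=\|\dot z\|,\qquad \delta=\dot z+M_\epsilon(s+g),\qquad \mathcal R=\mathcal E+\tau V.$$
Then $\|g\|+\|\dot s\|\lesssim V+\mathcal E$. Put $\tilde o=o+\epsilon M^\dagger Ns$ and $\tilde s=Js=\psi(z)+\tilde o$. By (7), $M\tilde s=(I-Q)(\delta-\dot z-M_\epsilon g)$. Thus
$$|\tilde s(0)|+\|\dot{\tilde o}\|+\epsilon\|g\|\lesssim\mathcal R,\qquad \|M\tilde s\|\lesssim V+\mathcal E. \tag{10}$$

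*Step 3: the slow variable.* With $\phi=\psi^{-1}$, define $\xi(t)$ by
$$Y^\top\phi(X\xi-\tilde o)=Y^\top z. \tag{11}$$
The equation of a source or isolated component involves only its own coordinate of $\xi$. The equation of a sink involves only its own coordinate and those of the sources. Each left side increases in its own coordinate with slope at least $1/\Lambda$. So (11) has a unique solution.

Subtracting (11) at two times and using Lemma 1(iii) shows that $\xi$ is Lipschitz. Almost everywhere,
$$G(t)\dot\xi=Y^\top\dot z+Y^\top H(t)\dot{\tilde o},\qquad G(t)=Y^\top H(t)X, \tag{12}$$
for a measurable $H(t)\in\mathcal D$.

Since $z=\phi(\tilde s-\tilde o)$, equation (11) also gives $Y^\top H'(\tilde s-X\xi)=0$ for some $H'\in\mathcal D$. Hence $\xi=(Y^\top H'X)^{-1}Y^\top H'\tilde s$, and $|\xi|\lesssim|\tilde s|$. The matrix $I-X(Y^\top H'X)^{-1}Y^\top H'$ annihilates $\ker M$, which contains $\tilde s-M^\dagger M\tilde s$. Therefore $|\tilde s-X\xi|\lesssim\mu|M\tilde s|$, and (10) yields $\epsilon\|\tilde s-X\xi\|\lesssim\mathcal R$.

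Put $\sigma=PB_\epsilon\xi$. Since $Y^\top Ns=B_\epsilon\xi+O(|\tilde s-X\xi|)$, inequality (9) gives
$$\epsilon\|Y^\top Ns-\sigma\|\lesssim\mathcal R+\tau\epsilon\|\sigma\|. \tag{13}$$
Substitute $Y^\top\dot z=Y^\top\delta-\epsilon Y^\top N(s+g)$ into (12). Using $PB_\epsilon=B+O(\tau)$, (10) and (13), we obtain
$$\|\dot\sigma+\epsilon BG^{-1}\sigma\|\lesssim\mathcal R+\tau\epsilon\|\sigma\|.$$
Also $|\sigma(0)|\lesssim\mathcal R$. Lemma 3 and absorption give $\epsilon\|\sigma\|\lesssim\mathcal R$. Since $Q=QX(Y^\top X)^{-1}Y^\top$, it follows from (13) that $\epsilon\|QNs\|\lesssim\mathcal R$.

*Step 4: the old gain.* By (7),
$$\dot z+M(\tilde s+g)=\delta-\epsilon QNs-\epsilon Ng.$$
Apply the gain of $M$ to $(z,\tilde o,g,\eta)$. This gives $V\le K\Sigma^{C'}(\mathcal E+\tau V)$ with an absolute $C'$. For $C\ge C'+1$ we have $K\Sigma^{C'}\tau\le1/2$, so $V\le K\Sigma^C\mathcal E$. ■

**Theorem 1** *Let Assumption 2 hold, let the weights follow Rule A or Rule B for an integer $\Lambda\ge2$, and let $\underline a$ be the smallest weight used. Then $M$ is stable, has gain $1/\underline a$, and satisfies $|M^\dagger|\le\underline a^{-2}$. Every solution of $\dot x=-Mx$ reaches consensus asymptotically at the average of $x(0)$. In particular, $\{\omega_k:k\ge1\}$ is universal.*

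**Proof** *Rule A.* Put $\omega_0=1/\Lambda$. We prove the following by induction on $k$, for all digraphs, connected or not. If the links carry distinct weights from $\omega_1,\dots,\omega_k$, then $M$ has gain $R=1/\omega_k$ and $|M^\dagger|\le R^2$. For $k=0$ we have $M=0$.

In the inductive step, there is nothing to prove unless a link $u\to v$ has weight $\omega_{k+1}$. Regard it as the new link, and discard the nodes that meet no link. Then $n\le2k+2\le R$. The weights sum to less than $1/2$, so all degrees, $|L_1|$ and $|L_2|$ are at most 1. Put $\Pi=\omega_1\cdots\omega_k\ge R^{-2}$.

Either walk follows a given simple path with probability at least $\Pi$. Hence $1-Y_T(v)$ and $1-X_S(u)$ are zero or at least $\Pi$.

For $y=X_T$ and for $y=L_2X_T\in\ker L_1$, we have $y_i\ge a_{ij}y_j$ on each link $j\to i$ inside $T$. So each of these vectors has minimum on $T$ at least $\Pi$ times its maximum. The matrix-tree theorem gives $\det L_2[T]\ge\Pi$, and the cofactors of $L_2[T]$ have modulus at most 1. Since $\max X_T=1$, it follows that $\max(L_2X_T)\ge\Pi/n$. Thus $X_T(u)\ge\Pi$ and $p\ge\Pi^2/n$. Symmetrically, $Y_S(v)\ge\Pi$ and $q\ge\Pi^2/n$.

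Every nonzero number among $b,c,r$ is therefore at least $\Pi^3/n\ge R^{-7}$. Apply Lemma 4 with $\Sigma=R^7$, $K=R$, $\mu=R^2$ and $\epsilon=R^{-\nu}$. This is allowed because $\nu\ge7C+3$. The new matrix has gain $R^{7C+1}\le R^\nu$, and $|M_\epsilon^\dagger|\le R^{7C+\nu}\le R^{2\nu}$. This completes the induction.

*Rule B.* Let $\mathcal G_k$ consist of the inner links of rank at most $k$ and the unit links that meet them, and let $M_k$ be its matrix. It has at most $4k^2$ nodes, and its degrees are at most $k$. Put
$$\Sigma_k=(k\Lambda)^{2k},\qquad K_k=(k\Lambda)^{2Ck^2},\qquad \Sigma_0=K_0=\gamma_0=1.$$
We claim that $M_k$ has gain $K_k$ and $|M_k^\dagger|\le\Sigma_k^C/\gamma_k$. The induction starts from the zero matrix, and only ranks $k$ held by some agent $i$ need an argument.

Delete the inner link $u=i^-\to v=i^+$ from $\mathcal G_k$. By (1), the resulting matrix is $M_{k-1}$ padded with zeros. Now $T=\{u\}$ and $S=\{v\}$, so $p,q,r\ge1$. A simple forward path from $v$, or backward path from $u$, involves at most $k$ random choices, each of probability at least $1/k$. Hence $b$ and $c$ are zero or at least $k^{-k}$.

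We may thus take $\Sigma=\Sigma_k$ and $\mu=\Sigma_k^C/\gamma_{k-1}$. Since $K_{k-1}\Sigma_k^C\le K_k$ and
$$\gamma_k/\gamma_{k-1}\le(k\Lambda)^{-\nu k^2}\le1/(K_{k-1}\Sigma_k^{2C}),$$
Lemma 4 proves the claim. At the largest rank, $M_k=M$ and $\Sigma_k^C\le K_k\le1/\gamma_k=1/\underline a$.

*Stability.* Take $\psi$ to be the identity and $o=g=\eta=0$ in (5). Every solution of $\dot z=-Mz$ then has finite length and converges. Hence zero is semisimple and all other eigenvalues have positive real parts. Lemma 1 gives $\ker M=\operatorname{span}\{\mathbf 1\}$, and $\mathbf 1^\top M=0$ identifies the limit. ■

**Remark 3** Equation (8) explains why the order of the links is irrelevant. A new link creates at most two slow modes. When it creates two, they behave as two compartments that exchange mass, one of which leaks. This holds for every old topology and for all curvatures of the costs.

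## 4 Distributed optimization with continuous-time dynamics under universal weights

The local gradient dynamics in (2) act as a lag of the kind allowed by (4).

**Theorem 2** *Let Assumptions 1 and 2 hold, and use Rule A or Rule B with smallest weight $\underline a$. For any $\alpha\ge\beta>0$ and any initial state with $\mathbf 1^\top w(0)=0$, protocol (2) satisfies*
$$|x(t)-x^*\mathbf 1|=O\big(\exp(-\beta\,\underline a^{C_1}t)\big)\quad\text{as }t\to\infty,$$
*where $C_1$ is an absolute constant.*

**Proof** Put $z=-w/\alpha-\phi(x^*\mathbf 1)$. Replace $x$ by $x-x^*\mathbf 1$, replace $\phi$ by $\phi(\cdot+x^*\mathbf 1)-\phi(x^*\mathbf 1)$, and use $\beta t$ as time. Then $\phi(0)=0$, $\mathbf 1^\top z=0$, and
$$\dot z=-Mx,\qquad \dot x=\dot z-\tfrac{\alpha}{\beta}(\phi(x)-z).$$
With $\psi=\phi^{-1}$, the lag $g=x-\psi(z)$ satisfies
$$\tfrac{d}{dt}|g_i|\le-|g_i|/\Lambda+2\Lambda|\dot z_i|. \tag{14}$$
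So (4) holds with $\eta_i=\Lambda|g_i(0)|$. Put $W=|z|+|g|$. Theorem 1, with $o=0$, gives
$$\int_0^\infty|\dot z|\,dt\le\Lambda W(0)/\underline a. \tag{15}$$

Write $\psi(z)=\xi\mathbf 1+y$, where $\xi\in\mathbb R$ and $y=M^\dagger M\psi(z)$. Since $z=H\psi(z)$ with $H\in\mathcal D$ and $\mathbf 1^\top z=0$, we have $|\xi\mathbf 1|\le\Lambda^2|y|$. Therefore
$$|z|\le2\Lambda^3|M^\dagger|\,\big(|Mx|+|M|\,|g|\big). \tag{16}$$
Under both rules, $\Lambda$ and $|M|$ are at most $1/\underline a$. By (14)–(16), there is $\Omega=\underline a^{-C_2}$, with $C_2$ absolute, such that
$$\sup_{t\ge0}W(t)\le\Omega W(0),\qquad \int_0^\infty W\,dt\le\Omega W(0). \tag{17}$$
These bounds hold from any starting time. The usual Datko argument now gives
$$tW(t)\le\Omega\int_0^tW\le\Omega^2W(0).$$
Thus $W$ at least halves over every interval of length $2\Omega^2$. Since $|x|\le\Lambda W$, the result follows. ■

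## 5 Distributed optimization with discrete-time dynamics under universal weights

The same weights allow the step size of an isolated gradient iteration.

**Theorem 3** *Let Assumptions 1 and 2 hold, and use Rule A or Rule B with smallest weight $\underline a$. For any $0<h\le1/\Lambda$ and any initial state with $\mathbf 1^\top w_0=0$, protocol (3) satisfies*
$$|x_t-x^*\mathbf 1|=O\big((1-h\,\underline a^{C_1})^t\big)\quad\text{as }t\to\infty,$$
*where $C_1$ is an absolute constant.*

**Proof** Put $z_t=hMx_t-w_t-\phi(x^*\mathbf 1)$, and shift $x$ and $\phi$ as before. Then $\mathbf 1^\top z_t=0$ and
$$z_{t+1}-z_t=-hMx_t,\qquad x_{t+1}=x_t+(z_{t+1}-z_t)-h(\phi(x_t)-z_{t+1}).$$
For $g_t=x_t-\psi(z_t)$, there is $H_t\in\mathcal D$ such that
$$g_{t+1}=(I-hH_t)(x_t-\psi(z_{t+1}))+z_{t+1}-z_t.$$
Since $h\le1/\Lambda$,
$$|g_{i,t+1}|\le(1-h/\Lambda)|g_{i,t}|+2\Lambda|z_{i,t+1}-z_{i,t}|. \tag{18}$$

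On each interval $[th,(t+1)h)$, interpolate $z$ linearly and hold $x=x_t$. Then $\dot z=-Mx$. Coordinate $i$ of the lag $x-\psi(z)$ has modulus at most $|g_{i,t}|+\Lambda|z_{i,t+1}-z_{i,t}|$ on that interval. Summing (18) shows that, over any whole number of steps,
$$\|x_i-\psi_i(z_i)\|\le(2\Lambda^2+h\Lambda)\|\dot z_i\|+\Lambda|g_{i,0}|.$$
So (4) holds. With $W_t=|z_t|+|g_t|$, Theorem 1 gives $\sum_t|z_{t+1}-z_t|\le\Lambda W_0/\underline a$.

Together with (16) and (18), this yields $\sup_tW_t\le\Omega W_0$ and $h\sum_tW_t\le\Omega W_0$, with $\Omega$ an absolute power of $1/\underline a$. As after (17), $W_t$ at least halves every $\lceil2\Omega^2/h\rceil$ steps. ■

**Remark 4** Under Rule B, agent $i$ computes $(L_2x)_{i^+}$ from its own two states. It can broadcast this number together with $x_{i^+}$. One exchange per iteration then replaces the two successive exchanges of [1], and an agent needs only the number of its out-neighbors.

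## 6 Lower bound and examples on a directed cycle

A single five-agent topology already forces the doubly exponential behavior of Rule A.

**Theorem 4** *There is an absolute $c_0>0$ with the following property. Suppose that a set of $m\ge5$ positive numbers makes $M$ stable on the directed 5-cycle under every assignment of distinct elements to the links. Then the ratio of its largest to its smallest element is at least*
$$\exp\Big(c_0\big(\tfrac{1+\sqrt5}{2}\big)^m\Big).$$
*Consequently, the least such ratio among universal sets of size $m$ is $\exp(\exp\Theta(m))$ as $m\to\infty$.*

**Proof** Give the link $j-1\to j$ the weight $1/t_j$, with indices modulo 5. Let $Z\mathbf e_j=\mathbf e_{j+1}$. By (1), $M=(I-Z)E(I-Z)$ with $E=\mathrm{diag}(1/(t_jt_{j+1}))$. So $M$ has the characteristic polynomial of $E(I-Z)^2$.

A principal $3\times3$ minor of $(I-Z)^2$ equals $1$ if its indices are cyclically consecutive, and $-1$ otherwise. Stability makes the coefficient of $\lambda^2$ in $\det(\lambda I+M)$ positive. After division by $\det E$, this reads
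$$\sum_jt_{j-1}t_j^2t_{j+1}>\sum_jt_jt_{j+1}t_{j+2}t_{j+3}. \tag{19}$$

Scale the set so that the reciprocals of its elements are $1=\theta_1<\dots<\theta_m$. For $3\le i<j<k$, take $(t_1,\dots,t_5)=(\theta_2,\theta_k,1,\theta_j,\theta_i)$. The terms $\theta_j\theta_k$ and $\theta_i\theta_j^2$ on the left of (19) are at most the terms $\theta_2\theta_j\theta_k$ and $\theta_i\theta_j\theta_k$ on the right. Remove these four terms, keep only $\theta_2\theta_i\theta_j\theta_k$ on the right, and divide by it. This gives
$$\frac{\theta_k}{\theta_i\theta_j}+\frac{\theta_i}{\theta_k}+\frac{\theta_2}{\theta_j}>1. \tag{20}$$

With unit weights, $M$ has the eigenvalue $(1-e^{2\pi\mathrm i/5})^2$, whose real part is negative. By continuity and scaling, the ratios $\theta_{k+4}/\theta_k$ are bounded below by an absolute constant greater than 1. Hence $\theta_{k+k_0}\ge8\theta_k$ for an absolute $k_0$.

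Let $j\ge2k_0+2$. Applying (20) with $i=k_0+2$ and $k=j+1$ gives $\theta_{j+1}\ge\frac34\theta_{k_0+2}\theta_j\ge6\theta_j$. For $j\ge2k_0+3$, applying it again with $i=j-1$ gives
$$\theta_{j+1}\ge\tfrac12\,\theta_j\theta_{j-1}.$$
Thus $\log(\theta_j/2)$ grows at least as fast as a Fibonacci sequence, starting from values at least $\log4$ at an absolute index. Decreasing $c_0$ covers the remaining values $m\ge5$.

For the upper bound, take $\omega_1,\dots,\omega_m$ with $\Lambda=2$ in Theorem 1. ■

Two exact examples on this cycle illustrate the results. With weights $(1,1,1,1,\epsilon)$,
$$\frac{\det(\lambda I+M)}{\lambda}=\lambda^4+(3+2\epsilon)\lambda^3+(3+6\epsilon+\epsilon^2)\lambda^2+(1-\epsilon)^2\lambda+5\epsilon(2+3\epsilon).$$
The Routh–Hurwitz test fails at $\epsilon=1$ and holds at $\epsilon=0.01$, so weakening one link restores stability. The new eigenvalue is $10\epsilon+O(\epsilon^2)$. This agrees with Lemma 3, where $b=c=0$, $r=2$, $G_{TS}=5$ and $G_{TT}=G_{SS}=1$.

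On the other hand, the weights $(10^{-1},10^{-4},1,10^{-3},10^{-2})$ make the left side of (20) equal to $0.12$. This cycle is unstable although any two of its weights differ by a factor of at least ten.

## 7 Conclusion

The spectral assumption on the out-in degree Laplacian excludes no strongly connected topology. It can be enforced by distinct weights from a list fixed in advance, and doubly exponential spread is necessary and sufficient for such a list. For scalar strongly convex costs with known curvature bounds, these weights give exponentially convergent protocols with network-independent parameters on fixed digraphs. Two simulated nodes per agent reduce the spread to an exponential of a polynomial in the largest label. The best base of the double exponential, and the case of nonseparable costs of a vector variable, remain open.
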